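# Trellis Decoding Within a Factor 1/ln 2 of MAP and Sharp Bounds for Group Testing with Arbitrary Prior Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive Group Testing (GT) with a Bernoulli testing matrix and an arbitrary correlated prior on sets of at most $K$ defectives among $N$ items. We give a decoder that uses the prior only through a constant number of sampling passes and one Viterbi pass, so it runs in near-linear time on a trellis. For every prior, it attains with $T/\ln2+\varepsilon K\ln N$ tests the exact recovery probability that Maximum A Posteriori (MAP) decoding attains with $T$ tests, up to $o(1)$. For partial recovery, $(1+\varepsilon)T/\ln2$ tests suffice whenever $T/K\to\infty$. The factor $1/\ln2\approx1.44$ is optimal: a decoder that improves it for all priors needs exponentially many sampling or list-Viterbi calls. We also determine the number of tests that MAP decoding needs, for every prior, up to $o(K\ln N)$, and evaluate it in closed form for the Gilbert–Elliott model.

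## I. Introduction

Group testing, introduced by Dorfman [2], locates a few defective items by testing pools of items [3]. For a uniformly random defective set and a Bernoulli testing matrix, the problem is well understood. Exhaustive search recovers almost all of the $K$ defectives from about $K\log_2(N/K)$ tests [4]. Decoding each item separately does so with $1/\ln2$ times as many [5], [6]. Low-degree lower bounds suggest that this loss is unavoidable for efficient decoders when the defectives are very sparse [7].

Much less is known when the items are correlated. Portnoy, Solomon and Cohen [1] proposed a single decoder for all priors that can be represented on a trellis. It prunes the population by standard rules and then runs a list Viterbi algorithm. Their simulations show performance close to MAP, but no recovery guarantee is proved for a list of polynomial size. Their bound for MAP itself is a sufficient condition for $K=O(1)$.

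Other results are also partial. Lau, Scarlett and Sun [8] treat priors that are uniform on a family of sets. They analyze approximate recovery by exhaustive search, their bounds do not match in general, and they leave exact recovery open. Nikpey, Sarkar and Saeedi Bidokhti [9] give order-wise bounds for general priors, mainly for adaptive tests. Ravi and Shomorony [10] come within a factor $1/\ln2$ of the entropy for a two-state Markov chain with $O(\log N)$ expected defectives, using pools tailored to that chain.

This leaves open the question behind [1]: for an arbitrary trellis prior, how many more tests does an efficient decoder need than MAP?

In this work, we show that a factor $1/\ln2$ always suffices, up to lower-order terms. No stationarity, mixing or concentration assumption is placed on the prior. We prove, without complexity assumptions, that the factor cannot be lowered by decoders that access the prior through sampling and Viterbi calls. To make the comparison with MAP, we also characterize MAP performance for every prior.

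The paper is organized as follows. Section II sets up the model. Section III gives the decoder and its guarantees. Section IV gives the sharp MAP bound and uses it to prove those guarantees. Section V evaluates the Gilbert–Elliott thresholds, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The defective set $S\subseteq[N]$ is drawn from a known prior $\mu$ supported on sets of size at most $K$, where $1\le K\le N$. The size $|S|$ may be random and is not known to the decoder. A prior without a size bound is first conditioned on $|S|\le K$, at the cost of the tail probability.

Fix $\nu>0$ and put
$$\kappa=\nu/K,\qquad p=1-e^{-\kappa}.$$
The testing matrix $\mathbf X\in\{0,1\}^{T\times N}$ has i.i.d. Bernoulli$(p)$ entries and is independent of $S$. The outcomes are $Y_t=\bigvee_{j\in S}X_{tj}$. Thus a test misses a given set of $a$ items with probability $e^{-\kappa a}$. The customary choice is $\nu=\ln2$.

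A set is *consistent* if it would produce the observed outcomes. We order all sets by decreasing prior probability. In a tie, $S'$ precedes $S''$ if the smallest element of $S'\triangle S''$ lies in $S'$. The MAP decoder outputs the first consistent set. Its exact recovery probability $P_{\rm MAP}(T)$ is the largest possible and is nondecreasing in $T$. Non-integer numbers of tests are rounded up.

An item *survives* if it lies in no negative test. A non-defective item survives with probability at most $\exp(-Tpe^{-\nu})$. The survivors therefore equal $S$ with probability tending to one once $T$ exceeds a constant multiple of $K\ln N$. For exact recovery, it is enough to consider $T=O(K\ln N)$.

We use two kinds of *calls* to the prior. Each takes weights $w\in\mathbb R^N$ and sets $A\subseteq B$. A set $S'$ is feasible if $A\subseteq S'\subseteq B$ and $\mu(S')>0$, and its value is $\mu(S')\exp(\sum_{j\in S'}w_j)$.

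* A *sampling call* returns a feasible set with probability proportional to its value.
* A *Viterbi call* returns the feasible set of largest value, with ties broken as above. A list of the $\ell$ best sets counts as $\ell$ calls.

A call may also report the prior probability of its answer, or report that no set is feasible.

A *trellis* is a layered graph with $N$ layers of edges, each labeled 0 or 1 and carrying a nonnegative weight. Distinct paths spell distinct words, and $\mu(S)$ is proportional to the product of the weights on the path spelling $\mathbf 1_S$. On a trellis with $\mathcal E$ edges, dynamic programming performs either call in $O(\mathcal E)$ arithmetic operations. An order-$\tau$ Markov prior as in [1], conditioned on $|S|\le K$, has $\mathcal E=O(2^\tau KN)$.

We write *w.h.p.* for "with probability $1-o(1)$". The limit is $T/K\to\infty$ where this is stated, and $N\to\infty$ otherwise. All estimates are uniform in the prior, in $K$ and in $S$. They may depend on $\nu$ and on the other parameters declared fixed.

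## III. Main Results

The decoder has two stages, and the tests are fully non-adaptive. Stage 1 alternates between scoring items and sampling from the reweighted prior, and it sets aside the tests explained by the items found so far. Stage 2 turns an almost correct estimate into an exact one.

### A. Pool-Testing Algorithm

*1) Testing Matrix and Pooling:* The decoder receives $T'$ Bernoulli tests. It has three constant parameters $\xi$, $R$ and $\beta$. The first $T_1=\lfloor(1-\xi)T'\rfloor$ tests are the *main* tests, and the rest are the *check* tests. For $0\le c<1$, put $p_c=1-e^{-(1-c)\kappa}$.

*2) Recovery Process:*

> **Algorithm 1.**
>
> *Stage 1: sample and cancel.* Set $\hat A=\emptyset$. Repeat steps 1–4 $R$ times.
>
> 1. Let $U$ be the set of positive main tests that contain no item of $\hat A$. If $U=\emptyset$, go to Stage 2. Let $n$ be $|U|$ plus the number of negative main tests.
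> 2. Let $L$ consist of $\hat A$ and all items that lie in no negative main test and in at least $p_\xi n$ tests of $U$.
> 3. Put $r=(1-3\xi)\kappa n\ln(n/|U|)$. Draw $S'$ with probability proportional to $\mu(S')e^{r|S'\cap L|}$.
> 4. Add to $\hat A$ every item of $S'$ that lies in no negative check test and in at most $2\kappa T_1$ main tests.
>
> *Stage 2: correct and complete.* This stage uses all $T'$ tests.
>
> 5. Repeat $\lceil\log_2K\rceil+1$ times: replace $\hat A$ by the set of all $j\in[N]$ that lie in at least $\beta\ln N$ positive tests containing no item of $\hat A\setminus\{j\}$.
> 6. By a Viterbi call with $w=0$, output the first set that contains $\hat A$ and consists of survivors.

### B. Analytical Results

The first theorem says that Stage 1 finds nearly every defective that any decoder can find.

**Theorem 1 (Partial recovery).** Fix $\varepsilon,\delta\in(0,1)$ and let $T/K\to\infty$. For any prior, let $\hat S$ be the output of any decoder that sees $T$ tests and outputs at most $K$ items. Run Stage 1 on $T'=\lceil(1+\varepsilon)T/\ln2\rceil$ tests, with $\xi=\varepsilon/20$ and $R=\lceil(2/\xi)\ln(1/\delta)\rceil$. Then w.h.p.
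$$|\hat A\setminus S|\le\delta K\qquad\text{and}\qquad|(S\cap\hat S)\setminus\hat A|\le\delta K .$$
The two decoders may use independent or overlapping tests.

**Theorem 2 (Exact recovery).** Fix $\varepsilon\in(0,1)$ and $C>0$. There are constants $\xi,R,\beta$ such that, for every prior and every $T\le CK\ln N$, Algorithm 1 with
$$T'=\left\lceil\frac{T}{\ln2}+\varepsilon K\ln N\right\rceil$$
tests outputs $S$ with probability at least $P_{\rm MAP}(T)-o(1)$.

Both theorems are proved in Section IV-C.

**Theorem 3 (Complexity).** Algorithm 1 makes at most $R$ sampling calls and one Viterbi call. On a trellis it uses $O\big(\mathcal E+(N+T'+\|\mathbf X\|)\log(2K)\big)$ operations, where $\|\mathbf X\|$ is the number of ones in $\mathbf X$.

*Proof.* Apart from the calls, a round of either stage counts the items of $\hat A$ in each test and then scans each column. This takes $O(N+T'+\|\mathbf X\|)$ operations. There are $O(\log(2K))$ rounds. ∎

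**Theorem 4 (The factor is optimal).** Let $\nu=\ln2$, fix $\varepsilon\in(0,1)$, and let $N=K^3$ and $T=\lfloor(K\ln N)/6\rfloor$. Consider any decoder, with unlimited computation, that outputs at most $K$ items and learns about $\mu$ only through $e^{o(T)}$ calls. There are priors for which $P_{\rm MAP}(T)\to1$, while this decoder, given $\lfloor(1-\varepsilon)T/\ln2\rfloor$ tests, finds fewer than $\varepsilon K$ defectives w.h.p.

The proof is given in Appendix D.

### C. Discussion

The constant has a simple origin. Suppose that some defectives are known, and that a test containing none of them is negative with probability $y$. Such a test carries at most $h(y)$ nats, where $h$ is the binary entropy. Scoring the items one at a time extracts $\ln y\,\ln(1-y)$ nats in total. Topsøe [14] proved that
$$h(y)\le\frac{\ln y\,\ln(1-y)}{\ln2},\qquad0<y<1,\tag{1}$$
with equality at $y=1/2$. We show that the prior can use these separate scores without further loss. Consequently, wherever Stage 1 stops making progress, every decoder with $T$ tests is also stuck. The negative tests alone would give only $-y\ln y$ nats, which is not within any constant factor of $h(y)$ as $y\to1$.

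Several ingredients are borrowed. Step 2 is separate decoding [5], [6], applied to the unexplained tests. Alternating between the measurements and a structured prior is the idea of turbo reconstruction [11]. Step 5 follows the clean-up phase of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [12], and Lemma 3 below builds on the notion of disguised items used there. Lemma 1 uses the planting argument of [15], which Mossel et al. [13] applied to general planted subgraphs.

The results have three limitations.

* The benchmark is the best decoder for the Bernoulli design, as in [1]. Pools tailored to a particular prior can need fewer tests [10].
* The additive term in Theorem 2 is negligible only when $T=\Omega(K\ln N)$. Theorem 1 has no such term.
* Theorem 4 concerns access through calls, and its hard priors are not given by small trellises. For explicit trellises, a better constant would improve on separate decoding for the uniform prior, in the regime where [7] gives evidence of hardness.

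## IV. Sharp MAP Bound for GT with Arbitrary Prior Statistics

MAP decoding can fail for two reasons. Some part of $S$ may be too unpredictable given the rest. Alternatively, some items may be invisible to the tests, and the prior may guess them wrongly. We show that there is no other obstruction.

### A. Definitions and Notations

Let $\psi(x)=e^xh(e^{-x})$. Then $\psi(0)=0$ and
$$\psi'(x)=-e^x\ln(1-e^{-x})=\sum_{j\ge1}e^{-(j-1)x}/j .$$
So $\psi$ is increasing and concave, and $\psi'\ge1$. Inequality (1) becomes
$$\psi(x)\le x\psi'(x)/\ln2.\tag{2}$$

Let $m(A)=\mu\{S':S'\supseteq A\}$, and note that $\sum_Am(A)=\mathbb E\,2^{|S|}\le2^K$. For $A\subseteq S$, put
$$J(A)=e^{-\kappa|A|}h\big(e^{-\kappa|S\setminus A|}\big)=e^{-\kappa|S|}\psi(\kappa|S\setminus A|).$$
This is the entropy of one outcome given the columns of $A$, familiar from [4], [16]. Put $\sigma=\sigma(T)=K^{1/4}T^{3/4}$. When $T/K\to\infty$, we have $K=o(\sigma)$ and $\sigma=o(T)$.

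Fix $S$ with $\mu(S)>0$. We call $S$ *$T$-resolvable* if
$$\ln\frac{m(A)}{\mu(S)}\le TJ(A)+7\sigma(T)\qquad\text{for all }A\subseteq S.\tag{3}$$
We call $G\subseteq S$ *$T$-reachable* if for every $A\subseteq S$ there is a set $A'$ with $A\cup G\subseteq A'\subseteq S$ and
$$\ln\frac{m(A)}{m(A')}\le T\,[J(A)-J(A')]+7\sigma(T).\tag{4}$$
Both properties persist when $T$ increases. If $S$ is $T$-resolvable, then $G=S$ is $T$-reachable.

Next let $\Delta_S(T)=\kappa Te^{-\kappa|S|}$. Let $W\subseteq[N]$ contain each item independently with probability $e^{-\Delta_S(T)}$, and define
$$\phi_S(T)=\Pr\big(S\text{ is first among the sets }S'\text{ with }S'\triangle S\subseteq W\big).$$
This is the probability that the prior correctly fills in the erased coordinates $W$. The event is decreasing in $W$, so $\phi_S$ is nondecreasing. Finally, put
$$\Pi(T)=\mathbb E\big[\mathbf 1\{S\text{ is }T\text{-resolvable}\}\,\phi_S(T)\big].$$
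No testing matrix appears in this quantity.

### B. Probability of Error

Let $Z(A)$ be the prior mass of the consistent sets that contain $A$. For $A\subseteq S$, let $Z^\circ(A)$ be the prior mass of the consistent sets $S'$ with $S'\cap S=A$. The next three lemmas are proved in Appendix A.

**Lemma 1.** Suppose there are $T$ tests and $T/K\to\infty$. W.h.p., for all $A\subseteq S$,
$$Z^\circ(A)\le m(A)e^{-TJ(A)+2\sigma}\qquad\text{and}\qquad Z(A)\ge m(A)e^{-TJ(A)-2\sigma}.$$

**Lemma 2.** Let $T/K\to\infty$, and let $\hat S$ be the output of any decoder that sees $T$ tests and outputs at most $K$ items. Then $S\cap\hat S$ is $T$-reachable w.h.p. Moreover, the probability that $\hat S=S$ while $S$ is not $T$-resolvable is $o(1)$.

**Lemma 3.** Fix $\varepsilon,C>0$ and let $T\le CK\ln N$. For every fixed $S$, the MAP decoder with $T$ tests outputs $S$ with probability at most $\phi_S(T+\varepsilon K\ln N)+o(1)$.

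The two stages of Algorithm 1 match these converse statements. The proofs are in Appendices B and C.

**Proposition 1.** Fix $\varepsilon,\delta\in(0,1)$ and take $\xi,R$ as in Theorem 1. Run Stage 1 on $T'$ tests, put $T=T'\ln2/(1+\varepsilon)$, and let $T/K\to\infty$. For every fixed $S$ with $\mu(S)>0$, w.h.p. the output satisfies $|\hat A\setminus S|\le\delta K$, and $|G\setminus\hat A|\le\delta K$ for every $T$-reachable $G\subseteq S$.

**Proposition 2.** Fix $\varepsilon,C>0$. There are $\beta>0$ and $\delta_0\in(0,1)$ with the following property. Let $T\ge0$ and $T+\varepsilon K\ln N\le T'\le CK\ln N$, and fix $S$ with $\mu(S)>0$. With probability at least $\phi_S(T)-o(1)$, Stage 2 on $T'$ tests outputs $S$ from every initial set $\hat A$ with $|\hat A\triangle S|\le\delta_0K$.

### C. Sharp GT MAP Bound

**Theorem 5.** Fix $\varepsilon,C>0$. For every prior and every $T\le CK\ln N$,
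$$P_{\rm MAP}(T)\le\Pi(T+\varepsilon K\ln N)+o(1)\qquad\text{and}\qquad P_{\rm MAP}(T+\varepsilon K\ln N)\ge\Pi(T)-o(1).$$

*Proof.* For the first inequality, give the MAP decoder $T_0=\lceil T+(\varepsilon/2)K\ln N\rceil$ tests, so that $T_0/K\to\infty$. By Lemma 2, sets that are not $T_0$-resolvable contribute $o(1)$ to its success probability. By Lemma 3, its success probability given $S$ is at most $\phi_S(T_0+(\varepsilon/3)K\ln N)+o(1)$. Average over $S$ and use monotonicity.

For the second inequality, it suffices to exhibit one decoder. Take $\delta_0$ from Proposition 2, and let $\tilde S$ be the MAP estimate from the first $T_0$ tests. Suppose that $S$ is $T$-resolvable. If $|S\setminus A|\ge\delta_0K/2$, then $J(A)\ge\nu e^{-\nu}\delta_0/2$. On the event of Lemma 1, inequality (3) then gives
$$Z^\circ(A)\le\mu(S)\exp\big(-(T_0-T)J(A)+9\sigma(T_0)\big)<\mu(S)$$
for large $N$. Since $\tilde S$ is consistent and $\mu(\tilde S)\ge\mu(S)$, it follows that $|S\setminus\tilde S|<\delta_0K/2$.

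Now delete from $\tilde S$ every item that lies in a negative test among the remaining tests. Each false item stays with probability $N^{-\Omega(1)}$. By Markov's inequality, w.h.p. at most $\delta_0K/2$ of them stay. Run Stage 2 from the resulting set, apply Proposition 2, and average over $S$. ∎

**Remark 1.** The pointwise condition (3) cannot be replaced by a condition on entropies, such as the one in [1, Theorem 5], without a concentration hypothesis. Take $K=1$, give one item probability $1/2$, and spread the rest uniformly. The entropy is $\frac12\log_2N+O(1)$ bits. Yet $0.6\log_2N$ tests have only $O(N^{0.6})$ outcomes, so they succeed with probability at most $1/2+o(1)$.

*Proof of Theorem 1.* By Lemma 2, $S\cap\hat S$ is $T$-reachable w.h.p. Proposition 1 covers all reachable subsets of $S$ at once. A union bound combines the two events, whatever the dependence between the two testing matrices. ∎

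*Proof of Theorem 2.* Let $T_+=T+(\varepsilon/4)K\ln N$. By Theorem 5, $P_{\rm MAP}(T)\le\Pi(T_+)+o(1)$. Since $T'\ge T_++(\varepsilon/2)K\ln N$, Proposition 2 applies to $T_+$ and $T'$ and provides $\beta$ and $\delta_0$.

Put $\varepsilon_1=\varepsilon/(3C+3)$, so that $T'\ln2/(1+\varepsilon_1)\ge T_+$. Choose $\xi$ and $R$ by Proposition 1 with parameters $\varepsilon_1$ and $\delta_0/2$. For each $T_+$-resolvable $S$, Stage 1 ends w.h.p. with $|\hat A\triangle S|\le\delta_0K$. The event in Proposition 2 covers all such initial sets, so the output is $S$ with probability at least $\phi_S(T_+)-o(1)$. Averaging over $S$ gives success probability at least $\Pi(T_+)-o(1)$. ∎

### D. Gilbert–Elliott Calculations

Let $\mathbf 1_S$ be a stationary two-state Markov chain. It moves from 0 to 1 with probability $q$, and from 1 to 0 with a fixed probability $s\in(0,1)$. Fix $\theta\in(0,1)$, choose $q$ so that $\mathbb E|S|=N^\theta$, and condition on $|S|\le K=\lceil N^\theta+N^{2\theta/3}\rceil$. Define
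$$c_1=\frac{(1-\theta)e^\nu s^2}{\psi(\nu s^2)},\qquad c_2=\frac{\theta e^\nu}{\nu}.$$

**Corollary 1.** With $cK\ln N$ tests, MAP decoding succeeds w.h.p. if $c>\max\{c_1,c_2\}$ and fails w.h.p. if $c<\max\{c_1,c_2\}$. Algorithm 1, with suitable constants, succeeds w.h.p. if $c>\max\{c_1/\ln2,\,c_2\}$.

*Proof.* A *burst* is a maximal run of defectives. The burst and gap lengths of the chain are independent geometric variables. So the conditioning event holds w.h.p., and so do the following:

* $|S|=(1+o(1))K$, and there are $(s+o(1))K$ bursts.
* For each fixed $j$, there are $(s^2(1-s)^{j-1}+o(1))K$ bursts of length $j$.
* At most $K/\ln N$ gaps are shorter than $\ln^2N$.

Fix such an $S$. We evaluate the two factors in $\Pi$.

*Resolvability.* If $A\subseteq S$ meets $b$ bursts, then $\ln m(A)=b\ln q+O(K)$. For the lower bound, the union of these bursts has prior probability $q^be^{-O(K)}$. For the upper bound, use the Markov property: given a defective item, an item at least $\ln^2N$ places later is defective with probability $O(q)$. The same formula holds for $\ln\mu(S)$, with $b$ the total number of bursts. Since $\ln q=-(1-\theta)\ln N+O(1)$, a set $A$ that misses $ys^2K$ bursts satisfies
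$$\ln\frac{m(A)}{\mu(S)}=c_1e^{-\nu}\,y\,\psi(\nu s^2)\,K\ln N+O(K).$$
If $c<c_1$, then (3) fails when $S\setminus A$ is the union of the bursts of length one.

If $c>c_1$, then (3) follows from the bound $\psi(\kappa|S\setminus A|)\ge(1-o(1))\,y\,\psi(\nu s^2)$, which we now verify. For $y\le1$, it follows from $|S\setminus A|\ge ys^2K$ and concavity. For $1\le y\le1/s+o(1)$, each fixed length has at most $(s^2+o(1))K$ bursts, so
$$|S\setminus A|\ge\Big(\frac{y(y+1)}2-o(1)\Big)s^2K\ge\big(y^{3/2}-o(1)\big)s^2K.$$
Integrating (2) gives $\psi(y^{3/2}x)\ge y^{(3/2)\ln2}\psi(x)\ge y\psi(x)$, as required.

*Erasures.* The density of $W$ is $N^{-c\nu e^{-\nu}+o(1)}$. If $c<c_2$, then w.h.p. $W$ contains the last item of an interior burst of length at least two. Deleting that item multiplies the prior by $(1-q)/(1-s)>1$, so $\phi_S\to0$. If $c>c_2$, then w.h.p. $W$ avoids $S$ and all its neighbors. Every competitor then adds separate bursts to $S$, and each added burst multiplies the prior by $O(q)$. So $\phi_S\to1$.

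Theorem 5 now gives the claims about MAP. Propositions 1 and 2 give the claim about Algorithm 1. ∎

## V. Numerical Evaluation

The table evaluates the formulas of Corollary 1 at $\nu=\ln2$. No simulation is involved. The three middle columns are coefficients of $(1-\theta)K\ln N$. The last column is the value of $\theta$ above which $c_2\ge c_1/\ln2$, so that Algorithm 1 attains the MAP threshold itself.

| Mean burst length $1/s$ | Entropy bound $s/\ln2$ | MAP term $c_1/(1-\theta)$ | Algorithm 1 term | $\theta$ |
|---|---|---|---|---|
| $\to1$ | 1.443 | 1.443 | 2.081 | 0.419 |
| 2 | 0.721 | 0.960 | 1.384 | 0.324 |
| 4 | 0.361 | 0.682 | 0.984 | 0.254 |
| 10 | 0.144 | 0.482 | 0.695 | 0.194 |

The term $c_1$ is determined by the isolated defectives. As the bursts grow, the entropy falls in proportion to $s$, while $c_1$ falls only in proportion to $1/\ln(1/s)$.

## VI. Conclusions and Future Work

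For Bernoulli testing, the worst-case cost of replacing MAP decoding by sampling and Viterbi calls is exactly a factor $1/\ln2$ in the number of tests, and a constant number of calls attains it. The MAP threshold itself is determined by the conditional probabilities of the subsets of $S$ and by the ability of the prior to correct erasures.

It remains open whether the additive term in Theorem 2 can be lowered to $O(K)$. Noisy tests and near-constant column weight designs are other natural next steps.

## Appendix A. Probability of Error (Proofs of Lemmas 1–3)

*Proof of Lemma 1.* For $A\subseteq[N]$ and $0\le l\le K$, define a product distribution $Q_{A,l}$ on outcome vectors. A test that meets $A$ is positive, and any other test is negative with probability $e^{-\kappa l}$. This distribution depends on $\mathbf X$ only through the columns of $A$. For $A\subseteq S$, write $Q_A=Q_{A,|S\setminus A|}$. It is the law of $Y$ given $S$ and the columns of $A$.

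Given $S$, the variable $-\ln Q_A(Y)$ is a sum of $T$ i.i.d. nonnegative terms $\zeta$ with $\mathbb E\zeta=J(A)$ and $\mathbb Ee^\zeta\le2$. By Bernstein's inequality, it deviates from $TJ(A)$ by more than $\sigma$ with probability at most $2e^{-c\sigma^2/T}=2e^{-cK\sqrt{T/K}}$. A union bound shows that w.h.p.
$$|\ln Q_A(Y)+TJ(A)|\le\sigma\qquad\text{for all }A\subseteq S.\tag{5}$$

Given $S$ and its columns, a set $S'$ with $S'\cap S=A$ and $|S'\setminus S|=l$ is consistent with probability $Q_{A,l}(Y)$. Also $\mathbb E[Q_{A,l}(Y)/Q_A(Y)\mid S]\le1$. Hence $\mathbb E[Z^\circ(A)/Q_A(Y)\mid S]\le m(A)$. By Markov's inequality, $Z^\circ(A)\le e^\sigma m(A)Q_A(Y)$ for all $A\subseteq S$, except with probability $2^Ke^{-\sigma}$.

For the lower bound, fix $\mathbf X$. The value of $Z(A)$ at the outcome $y$ equals $\Pr(A\subseteq S,\,Y=y\mid\mathbf X)$. Summing over $y$ gives, for each $A$ and $l$,
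$$\Pr\big(A\subseteq S,\ Z(A)<e^{-\sigma}m(A)Q_{A,l}(Y)\,\big|\,\mathbf X\big)\le e^{-\sigma}m(A).$$
The sum over all $A$ and $l$ is at most $(K+1)2^Ke^{-\sigma}=o(1)$. Together with (5), these estimates prove both bounds. ∎

*Proof of Lemma 2.* Condition on $\mathbf X$, $Y$ and $\hat S$. A set $B$ is then contained in $S$ with probability $Z(B)/Z(\emptyset)$. Call a pair $(A,G)$ bad if $G\subseteq\hat S$ and $Z(A\cup G)<e^{-\sigma}Z(A)$. The probability that $A\cup G\subseteq S$ for some bad pair is at most
$$2^Ke^{-\sigma}\sum_AZ(A)/Z(\emptyset)\le4^Ke^{-\sigma}=o(1).$$
Take $G=S\cap\hat S$. By Lemma 1, w.h.p. every $A\subseteq S$ satisfies
$$m(A)e^{-TJ(A)-3\sigma}\le Z(A\cup G)=\sum_{A'}Z^\circ(A')\le2^K\max_{A'}m(A')e^{-TJ(A')+2\sigma},$$
where $A'$ ranges over $A\cup G\subseteq A'\subseteq S$. This is (4), with $6\sigma$ in place of $7\sigma$.

If $\hat S=S$, then $A'=S$ is forced. In addition,
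$$\Pr\big(\mu(S)<e^{-\sigma}m(S)\big)\le e^{-\sigma}\sum_Am(A)=o(1).$$
Outside this event, (3) follows. ∎

*Proof of Lemma 3.* Write $\Delta=\Delta_S(T)=O(\ln N)$ and $b=\varepsilon\nu e^{-\nu}$. Let $V$ contain each item independently with probability $1/\ln N$, independently of $\mathbf X$. Call a test *live* if it contains no item of $S\setminus V$. Let $\ell$ be the number of live tests, and let $W^\circ$ be the set of items of $V$ that lie in no live test.

Every $S'$ with $S'\triangle S\subseteq W^\circ$ is consistent. Indeed, a live test misses $S'\triangle S$, and any other test contains an item of $S\setminus V\subseteq S'$. So MAP can succeed only if $S$ is first among these sets.

By Markov's inequality, $\kappa|S\cap V|=o(1)$ w.h.p. Given $V$, the variable $\kappa\ell$ has mean $\Delta e^{\kappa|S\cap V|}$ and variance $O(\ln N)$. Thus $\kappa\ell\le\Delta+(b/2)\ln N$ w.h.p.

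Given $V$ and the columns of $S\setminus V$, the items of $V$ belong to $W^\circ$ independently with probability $e^{-\kappa\ell}$. So, under a suitable coupling, $W^\circ$ contains w.h.p. a set that keeps each item of $V$ independently with probability $e^{-\Delta}N^{-b/2}$. That set is a product random subset of $[N]$ with density
$$e^{-\Delta}N^{-b/2}/\ln N\ \ge\ e^{-\Delta}N^{-b}\ \ge\ e^{-\Delta_S(T+\varepsilon K\ln N)}.$$
The claim follows because the event defining $\phi_S$ is decreasing in $W$. ∎

## Appendix B. Proof of Proposition 1

Fix $S$ and put $D=T/K$. The letter $c$ denotes positive constants. A main test is *$A$-free* if it contains no item of $A$, and $n_A$ is the number of such tests. In particular, $n_S$ is the number of negative main tests. We will use that $p\le\kappa$ and that $p_u-p_v\ge(v-u)\kappa e^{-\nu}$ for $0\le u<v<1$.

For $A\subseteq S$ with $|S\setminus A|\ge\delta K$, define
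$$r_A=(1-2.5\xi)\,\kappa T_1e^{-\kappa|S|}\psi'(\kappa|S\setminus A|).$$
Let $L_A$ be the set of non-defective items that lie in no negative main test and in at least $p_{2\xi}n_A$ of the $A$-free tests.

### A. Five typical events

The following events hold w.h.p. Their uniformity in $A$ is what allows the main tests to be reused in every round.

**(E1)** *For all $A\subseteq S$, $n_A=(1+o(1))T_1e^{-\kappa|A|}$.*

This follows from Hoeffding's inequality with deviation $\sigma$ and a union bound over $2^K$ sets.

**(E2)** *For all $A\subseteq S$, all but $K/\sqrt D$ items of $S\setminus A$ lie in at least $p_{\xi/2}n_A$ of the $A$-free tests.*

Condition on the columns of $A$, with $n_A$ as in (E1). The counts are independent $\mathrm{Bin}(n_A,p)$ variables, and each is too small with probability at most $e^{-cD}$. A union bound over $A$ and over the set of exceptions gives $4^Ke^{-cK\sqrt D}=o(1)$.

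**(E3)** *Only $o(K)$ defectives lie in more than $2\kappa T_1$ main tests. Also $\sum_td_t^2\le DT$, where $d_t$ is the number of defectives in main test $t$.*

The first claim follows from the Chernoff and Markov inequalities. The second follows from $\mathbb Ed_t^2\le\nu+\nu^2$ and Markov's inequality.

**(E4)** *At most $Ke^{-cD}$ non-defective items are ever added to $\hat A$.*

W.h.p. there are $\Omega(T)$ negative check tests. Given the defective columns, the non-defective items avoid these tests independently, each with probability $e^{-\Omega(D)}$. These events are independent of the main tests and of the sampler's random bits. Stage 1 uses the check tests only by inspecting, adaptively, at most $RK$ such events. The expected number of false items added is therefore at most $RKe^{-\Omega(D)}$, and Markov's inequality applies.

**(E5)** *For all $A,A_1\subseteq S$ with $|S\setminus A|\ge\delta K$,*
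$$\sum_{S':\,S'\cap S=A_1}\mu(S')e^{r_A|S'\cap L_A|}\le e^\sigma m(A_1).$$

Condition on defective columns that satisfy (E1), and let $v=\lceil p_{2\xi}n_A\rceil$. Given the number of $A$-free tests that contain a non-defective item $j$, these tests form a uniformly random subset. Hence $\Pr(j\in L_A)=0$ if $v>n_A-n_S$, and otherwise
$$\Pr(j\in L_A)\le\prod_{t=0}^{v-1}\Big(1-\frac{n_S}{n_A-t}\Big).$$
Since $\psi'$ is decreasing, for $n_S<y\le n_A$ we have
$$-\ln\Big(1-\frac{n_S}y\Big)=\frac{n_S}y\,\psi'\Big(\ln\frac y{n_S}\Big)\ge\frac{n_S}y\,\psi'\Big(\ln\frac{n_A}{n_S}\Big).$$
Moreover,
$$\sum_{t<v}\frac1{n_A-t}\ge-\ln\Big(1-\frac v{n_A+1}\Big)\ge(1-2\xi-o(1))\kappa.$$
By (E1), $\ln(n_A/n_S)=\kappa|S\setminus A|+o(1)$, and $\kappa|S\setminus A|$ lies in $[\nu\delta,\nu]$. Therefore $\Pr(j\in L_A)\le e^{-r_A}$.

The events $\{j\in L_A\}$ are conditionally independent, so $\mathbb Ee^{r_A|S'\cap L_A|}\le2^K$ whenever $|S'|\le K$. By Markov's inequality and a union bound over $4^K$ pairs, (E5) fails with probability at most $8^Ke^{-\sigma}=o(1)$.

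### B. One round

Assume (E1)–(E5). Consider a round that starts with $A=\hat A\cap S$ and $F=\hat A\setminus S$, where $i=|S\setminus A|>\delta K$. Put
$$x=\kappa i,\qquad\gamma=\kappa Te^{-\kappa|S|}\psi'(x)=\Theta(D).$$

*The weight $r$.* Let $\mathcal T_F$ be the set of main tests that meet $F$. By (E4) and the degree bound in step 4, $|\mathcal T_F|=O(Te^{-cD})$. Since $n_A-|\mathcal T_F|\le n\le n_A$, we have $n=(1+o(1))n_A$. In particular, $U\ne\emptyset$. The identity $n\ln(n/|U|)=n_S\psi'(\ln(n/n_S))$ and (E1) now give
$$(1-5\xi)(1+\varepsilon)\frac\gamma{\ln2}\le r\le r_A=O(D).\tag{6}$$

*The list $L$.* Since $p_\xi n\ge p_{2\xi}n_A$ for large $D$, we have $L\setminus S\subseteq L_A\cup F$.

We also have $|S\setminus L|=o(K)$. Indeed, suppose that $j\in S\setminus L$ is not one of the exceptions in (E2). Every $A$-free test containing $j$ is positive, so it lies in $U$ or in $\mathcal T_F$. Thus $j$ lies in at least $(p_{\xi/2}-p_\xi)n_A=\Omega(D)$ tests of $\mathcal T_F$. By (E3) and the Cauchy–Schwarz inequality,
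$$\sum_{t\in\mathcal T_F}d_t\le\sqrt{|\mathcal T_F|\,DT}=o(T).$$
So there are $o(T/D)=o(K)$ such items.

*The sample.* Let $A_1=S'\cap S$, where $S'$ is the set drawn in step 3. There are at most $2^K$ possible values of $A_1$. So, except with probability $2^Ke^{-\sigma}$, the observed value has sampling probability at least $e^{-\sigma}$. Assume this in each of the $R$ rounds.

By (E5), the sets that meet $S$ exactly in $A_1$ have total value at most $m(A_1)e^{r|A_1|+r|F|+\sigma}$. For any $A_2$ with $A_1\subseteq A_2\subseteq S$, the total value of all sets is at least $m(A_2)e^{r|A_2|-r|S\setminus L|}$. Since $r=O(D)$, comparing these two bounds gives
$$r\,|A_2\setminus A_1|\le\ln\frac{m(A_1)}{m(A_2)}+o(T)\qquad\text{whenever }A_1\subseteq A_2\subseteq S.\tag{7}$$

By (E3), step 4 adds all but $o(K)$ items of $A_1$. There are two cases.

*Case 1: $|S\setminus A_1|<(1-\xi)i$.* After the round, at most $(1-\xi/2)i$ defectives are missing.

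*Case 2: $|S\setminus A_1|\ge(1-\xi)i$.* Let $G$ be any $T$-reachable set. Apply (4) to $A_1$ and call the resulting set $A_2$, so that $A_2\supseteq A_1\cup G$. Write $x_k=\kappa|S\setminus A_k|$ for $k=1,2$. By the concavity and monotonicity of $\psi$, and then by (2),
$$\psi(x_1)-\psi(x_2)\le(x_1-x_2)\frac{\psi(x_1)}{x_1}\le(x_1-x_2)\frac{\psi(x)}{(1-\xi)x}\le\frac{(x_1-x_2)\,\psi'(x)}{(1-\xi)\ln2}.$$
Thus (4) gives
$$\ln\frac{m(A_1)}{m(A_2)}\le\frac{\gamma\,|A_2\setminus A_1|}{(1-\xi)\ln2}+o(T).$$
Combine this with (6) and (7). Since
$$(1-5\xi)(1+\varepsilon)-\frac1{1-\xi}\ge\varepsilon-12\xi=0.4\,\varepsilon,$$
we obtain $\gamma|A_2\setminus A_1|=o(T)$. Hence $|G\setminus A_1|\le|A_2\setminus A_1|=o(K)$. After the round, $|G\setminus\hat A|=o(K)$ for all reachable $G$ simultaneously.

### C. Conclusion

The set $\hat A$ only grows during Stage 1. So the claim about $G$ holds if Case 2 ever occurs, or if some round starts with $i\le\delta K$. Otherwise Case 1 occurs $R$ times, and at most $(1-\xi/2)^RK\le\delta K$ defectives are missing at the end. The bound on $|\hat A\setminus S|$ is (E4). ∎

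## Appendix C. Proof of Proposition 2

Put $M=\beta\ln N$, $\Delta=\Delta_S(T)$ and $b=\varepsilon\nu e^{-\nu}$. Then $\Delta+b\ln N\le\Delta_S(T')\le\nu C\ln N$.

A test is *private* to $j\in S$ if $j$ is its only defective. Let $H$ be the set of defectives with fewer than $2M$ private tests. Let $W'$ be the union of $H$ and the set of non-defective survivors.

### A. Comparison with independent erasures

Extend $\mathbf X$ by further independent rows, and let $P$ be an independent Poisson variable with mean $T'-T'^{2/3}$. W.h.p. $P\le T'$. Among the first $P$ rows, the private test counts of the defectives are independent Poisson variables. For large $N$, their common mean is
$$(1-o(1))\,T'(e^\kappa-1)e^{-\kappa|S|}\ge\Lambda:=\Delta+(3b/4)\ln N.$$
For small enough $\beta$, each count is therefore below $2M$ with probability at most
$$e^{-\Lambda}\big(e\Lambda/(2M)\big)^{2M}\le e^{-\Delta}N^{-b/2}.$$
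When $P\le T'$, every item of $H$ has such a low count. In particular, $\mathbb E[|H|\,\mathbf 1\{P\le T'\}]\le KN^{-b/2}$, so $|H|=o(K)$ w.h.p.

Given $P$ and the defective columns, the non-defective items survive independently with probability $e^{-\kappa n_0}$, where $n_0$ is the number of negative tests among the $T'$ actual tests. By Chebyshev's inequality, $\kappa n_0\ge\Delta$ w.h.p.

Hence $W'$ can be coupled with a product random set $W$ of density $e^{-\Delta}$ so that $W'\subseteq W$ w.h.p. With probability at least $\phi_S(T)-o(1)$,
$$S\text{ is first among the sets }S'\text{ with }S'\triangle S\subseteq W'.\tag{8}$$

### B. Expansion

Say that an item $j\notin\Gamma$ is *attached* to a set $\Gamma$ if at least $M/2$ tests contain both $j$ and an item of $\Gamma$.

For a suitable constant $C_1$, w.h.p. every column has at most $C_1\ln N$ ones. Fix $\Gamma$ with $|\Gamma|\le\delta_0K$, and condition on its columns, subject to this bound. The other items are attached to $\Gamma$ independently. Each is attached with probability at most
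$$(2e\delta_0\nu C_1/\beta)^{M/2}\le N^{-4},$$
provided that $\delta_0$ is small enough.

For $d\ge1$, put $g=\lceil d/2\rceil$. The union bound over sets $\Gamma$ of size $d$ and over choices of $g$ attached items contributes at most $N^{d+g-4g}\le N^{-g}$. Summing over $d$ shows that w.h.p.

(a) every $\Gamma$ with $|\Gamma|\le\delta_0K$ has at most $|\Gamma|/2$ attached items.

The set $H$ is determined by the defective columns, so the same estimate applies with $\Gamma=H$. Thus w.h.p.

(b) no non-defective item is attached to $H$.

### C. Correction and completion

Assume (8), (a) and (b). Let $B=(S\setminus H)\setminus\hat A$ and $F=\hat A\setminus S$. Initially both sets have size at most $\delta_0K$. Consider one iteration of step 5.

Suppose that a non-defective item $j$ is selected. It lies in at least $M$ positive tests whose defectives are all outside $\hat A$, and hence in $H\cup B$. By (b), $j$ is attached to $B$. So the new $F$ has size at most $|B|/2$.

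Suppose that $j\in S\setminus H$ is not selected. More than $M$ of its private tests then contain another item of $\hat A$, which must lie in $F$. So $j$ is attached to $F$, and the new $B$ has size at most $|F|/2$.

Thus $\max\{|B|,|F|\}$ is at least halved in each iteration, and step 5 ends with $S\setminus H\subseteq\hat A\subseteq S$. In step 6, the set $S$ is feasible, and every feasible $S'$ satisfies $S'\triangle S\subseteq W'$. By (8), the output is $S$. ∎

**Remark 2 (Hidden Markov priors).** If many trellis paths spell the same word, sampling and evaluating $\mu$ remain efficient, but a Viterbi call may not be. Theorem 2 still holds if step 6 instead draws $N^3$ feasible samples with $w=0$ and outputs the one that comes first in our order.

To see this, let $\mathcal F=\{S':S'\triangle S\subseteq W\}$, which contains all feasible sets on the events above. For fixed $W$, these classes partition the subsets of $[N]$. The law of $W$ depends on $S$ only through $|S|$. So the probability that $S$ is first in $\mathcal F$ and $\mu(S)\le N^{-2}\mu(\mathcal F)$ is at most $(K+1)N^{-2}$. When $\mu(S)>N^{-2}\mu(\mathcal F)$, the set $S$ is among the samples w.h.p.

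## Appendix D. Proof of Theorem 4

Split the items into $K$ blocks of size $n=K^2$, so that $T=\lfloor(K\ln n)/4\rfloor$. A *word* is a set with exactly one item in each block, and a *partial word* is a subset of a word. Let $\mu$ be uniform on a codebook of $\lfloor2^T/T\rfloor$ independent uniform words. W.h.p. the codewords are distinct, because $4^T=o(n^K)$.

We prove both claims on average over the codebook. Markov's inequality then gives a fixed codebook for which both hold. In this average, $S$ is a uniform word. The other codewords, which we call *decoys*, are independent of $(S,\mathbf X,Y)$.

### A. MAP succeeds

A word that shares $\ell$ items with $S$ agrees with it on one test with probability $2^{-1+\ell/K}$. For a decoy, $\ell\sim\mathrm{Bin}(K,1/n)$. So a decoy is consistent with $T$ tests with probability at most
$$2^{-T}\big(1+2^{T/K}/n\big)^K\le e\,2^{-T}.$$
The MAP error probability is therefore at most $e/T$.

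### B. Partial words have small posterior probability

Now let there be $T'=\lfloor(1-\varepsilon)T/\ln2\rfloor$ tests. Let $\pi$ be the law of $S$ given $(\mathbf X,Y)$, without knowledge of the codebook. Fix a small constant $\alpha\le\varepsilon/2$ and put $a=\lceil\alpha K\rceil$. Call a partial word $A$ of size $a$ *light* if
$$\pi\{S'\supseteq A\}\le n^{-a}\,2^{(1-\varepsilon/2)Ta/K}.$$
We claim that w.h.p. all $a$-subsets of $S$ are light.

Apply Lemma 1 to the uniform prior on words, for which $m(A)=n^{-|A|}$. W.h.p., every $a$-subset $A$ of $S$ satisfies
$$\pi\{S'\supseteq A\}=\frac{Z(A)}{Z(\emptyset)}\le\exp\Big(o(T)+\max_{a\le k\le K}f(k)\Big),$$
where
$$f(k)=-k\ln n+\frac{T'}2\big[\psi(\nu)-\psi(\nu-\kappa k)\big].$$
The function $f$ is convex, and
$$f(K)=-K\ln n+T'\ln2\le-\tfrac34K\ln n\le f(a).$$
So the maximum is $f(a)$. By the concavity of $\psi$ and the value $\psi'(\ln2)=2\ln2$,
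$$f(a)+a\ln n\le\frac{T'}2\,\kappa a\,\psi'(\nu-\kappa a)\le(1-\varepsilon)(1+O(\alpha))\,\frac aK\,T\ln2 .$$
This proves the claim when $\alpha$ is small enough.

### C. One call rarely favors $S$

Fix a call, with weights $w$ and constraints $A_0\subseteq S'\subseteq B_0$. An item is *forbidden* if it lies outside $B_0$, or if another item of its block lies in $A_0$. A word satisfies the constraints exactly when it contains no forbidden item.

In each block, rank the allowed items first, by decreasing weight and then by increasing index, and rank the forbidden items last. Let $\rho(j)$ be the rank of $j$ divided by $n$. Say that the call *exposes* $S$ if
$$\prod_{j\in S}\rho(j)\le2^{-(1-\varepsilon/4)T}.$$

If $S$ is exposed, its $a$ items of smallest $\rho$ form a partial word whose product is at most $2^{-(1-\varepsilon/4)Ta/K}$. In each block, $\sum_j1/\rho(j)\le n(1+\ln n)$. So the number of such partial words is at most
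$$2^K\,[n(1+\ln n)]^a\,2^{-(1-\varepsilon/4)Ta/K}.$$
Consequently, for every call,
$$\pi\{S\text{ is exposed and all its }a\text{-subsets are light}\}\le[2(1+\ln n)]^K\,2^{-\varepsilon\alpha T/4}=e^{-\Omega(T)}.\tag{9}$$

A *box* is a set of words that is a product of subsets of the blocks. There are at most $2^N$ boxes. By the Chernoff bound, w.h.p. every box of uniform measure greater than $2^{-(1-\varepsilon/4)T}$ contains at least $2^{\varepsilon T/8}$ decoys.

Suppose that $S$ is feasible and not exposed. The words that rank at least as well as $S$ in every block then form such a box. Every decoy in this box is feasible, has value at least that of $S$, and precedes $S$ in the Viterbi list. So a list of length $e^{o(T)}$ does not reach $S$, and a sampling call returns $S$ with probability at most $2^{-\varepsilon T/8}$. If $S$ is infeasible, it has no effect on the call.

### D. Simulation

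Run the decoder with its calls answered from the decoys alone, with every reported prior probability set to $1/\lfloor2^T/T\rfloor$. In this simulated run, the calls and the output are functions of $\mathbf X$, $Y$, the decoys and independent random bits. Given these variables, $S$ has law $\pi$.

By (9) and a union bound over the $e^{o(T)}$ calls, w.h.p. no call exposes $S$. Each true answer can then be coupled to equal the simulated one, except with probability $2^{-\varepsilon T/8}$. So the true and simulated runs coincide w.h.p.

Finally, the simulated output has at most $2^K$ subsets of size $a$. Each light one is contained in $S$ with $\pi$-probability at most $n^{-a}2^{Ta/K}\le n^{-3a/4}$. Since $2^Kn^{-3a/4}\to0$, and all $a$-subsets of $S$ are light w.h.p., the output contains at most $a-1<\varepsilon K$ defectives w.h.p. ∎
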